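# A short proof of convergence for Jäger's learning algorithm with finite candidate sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Fischer (2005) showed that Jäger's learning algorithm for maximum entropy grammars converges in three senses: to a stationary distribution for constant gain, to the solution of a differential equation in the limit of small gain, and to the maximum entropy ranking for suitably decreasing gain. We give a short proof of all three statements in his setting of countably many inputs, finitely many candidates per input, and finite mean numbers of constraint violations. Like his, the first and third statements assume a regular empirical distribution and a growth condition on the second moment of a learning step.

The main observation is that the growth condition forces this second moment to be bounded. Each statement then follows by expanding a squared distance. We need no bound on a Hessian, no irreducibility or aperiodicity hypothesis, and no upper bound on a constant gain.

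## Introduction

This note simplifies the convergence theory of an on-line learning rule in stochastic Optimality Theory. A maximum entropy grammar (Goldwater and Johnson, 2003) assigns to each input a Gibbs distribution on its candidate outputs. The parameter of the distribution is a vector of constraint ranks. In the algorithm of Jäger (2003), the learner observes an input output pair and draws an output of its own for the same input. It then shifts the ranking by the difference of the two violation vectors, multiplied by a gain.

The main result of Fischer (2005) is the convergence of this rule. It consists of his propositions 2.3 and 2.4 and the assertion of his section 2.5. For constant gain, he expands the dual function to second order and applies Foster's criterion. For small gain, he uses a diffusion approximation theorem based on the martingale problem. For decreasing gain, he uses a stability theorem of Kushner and Yin.

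The simplest known method for such questions is to expand the squared distance to the target. It goes back to Robbins and Monro (1951) and Gladyshev (1965); see also Bottou (1998). The error term in that expansion is the second moment of a step. Fischer's hypothesis bounds it only by the squared mean step, and only outside a bounded set. Absorbing an error of this size ordinarily takes a smoothness assumption and a small gain. We show that with finite candidate sets the error is in fact bounded (lemma 2.3). We have not seen this observation elsewhere, although the estimate behind it is that of the Paley–Zygmund inequality.

Several other ingredients are known. Averaging a drift inequality over time is the Pakes–Has'minskii argument. It is used in the closest general work, that of Bianchi, Hachem and Salim (2016, 2017), who also exploit monotone mean fields. They obtain the small gain limit by a tightness argument under moments of order greater than one, whereas we compare the iterates with the limit directly. Our stopping argument for decreasing gain is that of Robbins and Siegmund (1971), and we write it out.

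Learning Gibbs distributions from sampled gradients was studied by Younes (1988). Stability for every gain has a zero temperature analogue in the perceptron cycling theorem (see Gelfand et al., 2010). The ergodic theorems of Dieuleveut, Durmus and Bach (2017) and Yu et al. (2020) do not apply here, since they require an objective of at least quadratic growth.

Chapter 1 describes the model and the hypotheses. Chapter 2 contains the proof, whose three conclusions are propositions 2.1 to 2.3. Chapter 3 checks that they contain Fischer's statements, and shows that one informal remark of his on decreasing gains needs a qualification. The three textbook theorems we use are stated in appendix A.

# Chapter 1. Maximum entropy grammars and the learning rule

We fix the notation in section 1.1 and state the two hypotheses in section 1.2.

## 1.1 Gibbs distributions and learning steps

Let $I$ be a countable set of inputs. Each $i\in I$ has a finite non-empty set $O_i$ of candidates. Put $G:=\{(i,o)\mid i\in I,\ o\in O_i\}$, and let $c\colon G\to\mathbb N_0^N$ count constraint violations. Neither $c$ nor $\#O_i$ has to be bounded.

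Let $p_{emp}$ be a distribution on $G$ whose input marginal $q$ is positive everywhere. For a ranking $r\in\mathbb R^N$ set
$$
Z_r(i):=\sum_{o\in O_i}e^{-\langle r,c(i,o)\rangle},\qquad
p_r(o|i):=\frac{e^{-\langle r,c(i,o)\rangle}}{Z_r(i)},\qquad
p_r(i,o):=q(i)\,p_r(o|i).
$$
**Throughout, the means $\mathrm E_{emp}(c)$ and $\mathrm E_{p_r}(c)$, $r\in\mathbb R^N$, are assumed finite.**

Draw $(X,Y)$ from $p_{emp}$ and then, given $(X,Y)$, draw $Y'$ from $p_r(\cdot|X)$. The *learning step* at $r$ and its first two moments are
$$
L(r):=c(X,Y')-c(X,Y),\qquad b(r):=\mathrm E\,L(r)=\mathrm E_{p_r}(c)-\mathrm E_{emp}(c),\qquad m(r):=\mathrm E\|L(r)\|^2 .
$$
Jäger's algorithm is the recursion
$$
R_{n+1}=R_n+\eta_nL_n .
$$
Here the rankings $R_n$ and the gains $\eta_n>0$ are adapted to a filtration $(\mathcal F_n)$. Given $\mathcal F_n$, the step $L_n$ has the law of $L(r)$ at $r=R_n$.

Two properties of the steps hold regardless of $r$. First,
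$$
\|L(r)\|\le D(X),\qquad\text{where } D(i):=\max_{o,o'\in O_i}\|c(i,o')-c(i,o)\|<\infty. \tag{1.1}
$$
Second, the values that $L(r)$ takes with positive probability form the fixed set
$$
S:=\{c(i,o')-c(i,o)\mid p_{emp}(i,o)>0,\ o'\in O_i\}\subseteq\mathbb Z^N,
$$
which contains $0$. Let $\Lambda$ be the additive group generated by $S$, let $U$ be its linear span, and let $\Pi$ be the orthogonal projection onto $U$. We exclude the trivial case $S=\{0\}$, in which the algorithm never moves.

We have $p_r=p_s$ if and only if $\langle r-s,c(i,\cdot)\rangle$ is constant on every $O_i$. Since every input has an observed output, this says
$$
p_r=p_s\iff \Pi r=\Pi s. \tag{1.2}
$$
Thus the component of $R_n$ orthogonal to $U$ is constant and has no influence on the steps. In particular, $(\Pi R_n)$ is itself a run of the algorithm.

## 1.2 Regularity and growth

Let $\mathcal P$ be the set of distributions on $G$ that have input marginal $q$, finite entropy and finite mean of $c$. The following hypotheses are in force only where we say so.

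**(A1) Regularity.** We have $p_{emp}\in\mathcal P$, and $\mathrm E_{emp}(c)$ is a relative interior point of $\{\mathrm E_p(c)\mid p\in\mathcal P\}$.

**(A2) Growth.** There are $K>0$ and a bounded set $B$ such that
$$
m(r)\le K\big(1+\|b(r)\|^2\big)\qquad\text{for all } r\in U\setminus B .
$$

# Chapter 2. Convergence by way of the squared distance

Section 2.1 shows that the mean step points towards the maximum entropy ranking, and section 2.2 bounds the second moment. The remaining sections treat the three regimes for the gain.

## 2.1 The mean step and its zero

The function $g_i(r):=\ln Z_r(i)$ is convex, and
$$
-\nabla g_i(r)=\gamma_i(r):=\sum_{o\in O_i}p_r(o|i)\,c(i,o).
$$
The dual function, normalized to vanish at the origin, is
$$
f(r):=\langle r,\mathrm E_{emp}(c)\rangle+\sum_{i\in I}q(i)\big(g_i(r)-g_i(0)\big).
$$

**Lemma 2.1.** *For every bounded $C\subset\mathbb R^N$, the numbers $A_C(i):=\sup_{r\in C}\mathrm E(\|L(r)\|\mid X=i)$ satisfy $\sum_i q(i)A_C(i)<\infty$. The function $f$ is finite, convex and continuously differentiable, with $\nabla f=-b$.*

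*Proof.* Take a cube containing $C$ and all the translates $C-e_j$, where $e_1,\dots,e_N$ is the canonical basis. Let $Q$ be its set of corners. A convex function on the cube is maximal at a corner, so for $r\in C$
$$
0\le\langle\gamma_i(r),e_j\rangle\le g_i(r-e_j)-g_i(r)\le\max_{w\in Q}\big(g_i(w)-g_i(r)\big)\le\max_{w\in Q}\langle\gamma_i(w),r-w\rangle .
$$
The last term is at most the diameter of the cube times $\sum_{w\in Q}\|\gamma_i(w)\|$. This is summable against $q$, because each $\mathrm E_{p_w}(c)$ is finite. The first claim now follows from
$$
\mathrm E(\|L(r)\|\mid X=i)\le\sum_j\langle\gamma_i(r),e_j\rangle+\mathrm E(\|c(X,Y)\|\mid X=i).
$$
Moreover, $\sum_iq(i)\nabla g_i$ converges uniformly on bounded sets. Hence the series for $f$ converges and may be differentiated term by term. □

The logarithm of $p_r(i,o)/p_s(i,o)$ is $\langle s-r,c(i,o)\rangle$ plus a function of $i$. Since $p_r$ and $p_s$ have the same input marginal, we obtain the classical formula for their symmetrized Kullback–Leibler divergence:
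$$
J(r,s):=\langle s-r,\ b(r)-b(s)\rangle=\sum_{G}(p_r-p_s)\ln\frac{p_r}{p_s}\ \ge\ 0 . \tag{2.1}
$$
Every term of the sum is non-negative. By (1.2), equality holds only if $\Pi r=\Pi s$.

**Lemma 2.2.** *Assume (A1). Then $b$ has exactly one zero $\hat r$ in $U$. Put $k(r):=J(r,\hat r)=\langle\hat r-r,b(r)\rangle$. For every $\varepsilon>0$ there is $a_\varepsilon>0$ such that*
$$
k(r)\ge a_\varepsilon\|r-\hat r\|\qquad\text{for all } r\in U \text{ with } \|r-\hat r\|\ge\varepsilon . \tag{2.2}
$$

*Proof.* Let $v\in U\setminus\{0\}$. We claim that $\langle v,z\rangle<0$ for some $z\in S$. Otherwise every observed output minimizes $\langle v,c(i,\cdot)\rangle$, so $p_{emp}$ minimizes $\langle v,\mathrm E_p(c)\rangle$ over $\mathcal P$. A linear function that is minimal at a relative interior point of a set is constant on that set. But $v$ lies in the span of $S$, so some $z=c(i,o')-c(i,o)$ with $p_{emp}(i,o)>0$ has $\langle v,z\rangle\neq0$. Moving the mass of $(i,o)$ to $(i,o')$ gives an element of $\mathcal P$ with a different value. This contradiction proves the claim.

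As $t\to\infty$, the number $\langle v,\gamma_i(tv)\rangle$ decreases to $\min_{o'}\langle v,c(i,o')\rangle$. By monotone convergence and the claim,
$$
\frac{d}{dt}f(tv)\ \uparrow\ \sum_{(i,o)\in G}p_{emp}(i,o)\max_{o'\in O_i}\langle v,c(i,o)-c(i,o')\rangle\ \in(0,\infty].
$$
So the closed convex set $\{r\in U\mid f(r)\le0\}$ contains $0$ but no ray from $0$, and is therefore compact. Hence $f|_U$ has a minimum point $\hat r$. The vector $b(\hat r)$ lies in $U$ and is orthogonal to $U$, so it vanishes.

By (2.1), the continuous function $k$ is positive on $U\setminus\{\hat r\}$, which gives uniqueness. For a unit vector $u\in U$, the quotient $k(\hat r+tu)/t=\frac{d}{dt}f(\hat r+tu)$ is non-decreasing in $t>0$. Take for $a_\varepsilon$ its minimum over $u$ at $t=\varepsilon$. □

The point $\hat r$ is the maximum entropy ranking. Indeed, let $p$ have input marginal $q$ and the same mean of $c$ as $p_{emp}$. Gibbs' inequality for the entropy $\mathrm H$ gives
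$$
\mathrm H(p(\cdot|i))\le \mathrm H(p_{\hat r}(\cdot|i))+\langle\hat r,\ \mathrm E_p(c\,|\,i)-\gamma_i(\hat r)\rangle ,
$$
and the last term averages to zero under $q$.

Under (A1), put $V_n:=\|R_n-\hat r\|^2$. Expanding the square yields the identity on which sections 2.3 and 2.5 rest:
$$
\mathrm E(V_{n+1}\mid\mathcal F_n)=V_n-2\eta_n\,k(R_n)+\eta_n^2\,m(R_n). \tag{2.3}
$$

## 2.2 A uniform bound for the second moment

By (1.1), long steps occur only for rare inputs. A large mean step must come from those inputs, and then the second moment is much larger than the squared mean. Hypothesis (A2) excludes this.

**Lemma 2.3.** *Assume (A2). Then $M:=\sup_{r\in\mathbb R^N}m(r)$ is finite.*

*Proof.* Choose $d$ with $\mathrm P(D(X)>d)\le1/(4K)$. By (1.1) and the Cauchy–Schwarz inequality,
$$
\|b(r)\|\le d+\mathrm E\big(\|L(r)\|\,\mathbf 1_{\{D(X)>d\}}\big)\le d+\sqrt{m(r)/(4K)} .
$$
For $r\in U\setminus B$, hypothesis (A2) shows that $m(r)$ is finite and that $m(r)\le K(1+2d^2)+\tfrac12m(r)$. Thus $m\le 2K(1+2d^2)$ on $U\setminus B$.

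To extend the bound into $B$, fix $r\in U$ and a unit vector $u\in U$. Put $\xi_t:=\langle u,L(r+tu)\rangle$. Given $(X,Y)$, the law of $\xi_t$ is the finitely supported law of $\xi_0$ reweighted by $x\mapsto e^{-tx}$. For non-decreasing $h$ we therefore have
$$
\frac{d}{dt}\mathrm E\big(h(\xi_t)\mid X,Y\big)=-\operatorname{cov}\big(\xi_t,h(\xi_t)\mid X,Y\big)\le0 .
$$
Taking $h(x)=(x^+)^2$ and $h(x)=-(x^-)^2$ gives, for $t>0$,
$$
\mathrm E\,\xi_0^2\le\mathrm E(\xi_{-t}^+)^2+\mathrm E(\xi_t^-)^2\le m(r-tu)+m(r+tu).
$$
For large $t$, both points $r\pm tu$ lie outside $B$. Summing over an orthonormal basis of $U$, we get $m(r)\le4NK(1+2d^2)$. Finally, $m=m\circ\Pi$ by (1.2). □

## 2.3 Constant gain and the stationary distribution

With constant gain $\eta$, a run started at $r_0$ is a Markov chain on the grid $r_0+\eta\Lambda$.

**Proposition 2.1.** *Assume (A1) and (A2), and let $\eta>0$ and $r_0\in\mathbb R^N$ be arbitrary. The chain on $r_0+\eta\Lambda$ is irreducible and aperiodic, and it has a unique stationary distribution $\pi_\eta$. For every initial distribution on this grid, the law of $R_n$ converges to $\pi_\eta$ in total variation. Moreover,*
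$$
\sum_r\pi_\eta(r)\,J(r,\hat r)\le\frac{\eta M}{2}. \tag{2.4}
$$

*Proof.* After a translation orthogonal to $U$, we may assume $r_0\in U$. Start the chain at $r_0$. Taking expectations in (2.3) and summing gives
$$
\frac1n\sum_{l<n}\mathrm E\,k(R_l)\le\frac{\|r_0-\hat r\|^2}{2\eta n}+\frac{\eta M}{2}. \tag{2.5}
$$
By (2.2), the set $F$ of grid points with $k\le\eta M$ is finite. By (2.5) and Markov's inequality,
$$
\liminf_{n\to\infty}\frac1n\sum_{l<n}\mathrm P(R_l\in F)\ge\frac12 .
$$
So there is $y\in F$ for which $\mathrm P(R_n=y)$ does not tend to zero. By theorem A.1(i), this state is recurrent.

For each $z\in S$, the chain can step from $y$ to $y+\eta z$, and by recurrence it can get back. Hence $-z$ is a sum of elements of $S$, and so is every element of $\Lambda$. Every step in $S$ is possible from every state, so the chain is irreducible. It is aperiodic because $0\in S$.

Since $\mathrm P(R_n=y)\not\to0$, theorem A.1(ii) gives $\pi_\eta$ and the convergence. Letting $n\to\infty$ in (2.5) and using Fatou's lemma gives (2.4). □

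For an arbitrary initial distribution on $\mathbb R^N$, conditioning on $R_0$ gives convergence in total variation to the corresponding mixture of stationary distributions. The law of the grammar $p_{R_n}$ is an image of the law of $R_n$, so it converges too.

## 2.4 Small constant gain and the mean ODE

Write $R_n^\eta$ for a run with constant gain $\eta$, and put $R^\eta(t):=R^\eta_{\lfloor t/\eta\rfloor}$. Let $\mathrm P_x$ refer to a run started at $x$.

Since $b$ is continuous, the equation $\dot x=b(x)$ has local solutions (theorem A.3). By (2.1), the distance between two solutions is non-increasing, and $\langle x,b(x)\rangle\le\langle x,b(0)\rangle$. Hence each initial value $x$ has a unique solution $\Phi_t(x)$, defined for all $t\ge0$, and
$$
\|\Phi_t(x)-\Phi_t(y)\|\le\|x-y\|,\qquad \|\Phi_t(x)\|\le\|x\|+t\|b(0)\| . \tag{2.6}
$$

In this section we do not assume (A2), so second moments may be infinite. We therefore cap the squared distance at one.

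**Proposition 2.2.** *Suppose that $R_0^\eta\to R_0$ in distribution as $\eta\to0$. Then $R^\eta(\cdot)$ converges in distribution to $t\mapsto\Phi_t(R_0)$ in the Skorokhod space $D([0,\infty),\mathbb R^N)$.*

*If (A1) also holds, then for all $\varepsilon,\delta>0$ there are $t_0,\eta_*>0$ and times $T^\eta>0$, with $T^\eta\to\infty$ as $\eta\to0$, such that*
$$
\mathrm P\big(\|\Pi R_n^\eta-\hat r\|\le\varepsilon\ \text{ whenever }\ t_0\le n\eta\le t_0+T^\eta\big)>1-\delta\qquad\text{for all }\eta\le\eta_* . \tag{2.7}
$$

*Proof.* We first show that, for $\rho,T>0$ and $0<\varepsilon\le1$,
$$
\sup_{\|x\|\le\rho}\mathrm P_x\Big(\max_{n\eta\le T}\|R_n^\eta-\Phi_{n\eta}(x)\|>\varepsilon\Big)\longrightarrow0\qquad(\eta\to0). \tag{2.8}
$$
Let $C$ be the closed ball about $0$ of radius $\rho+(T+1)\|b(0)\|+1$. On $C$, let $\beta$ bound $\|b\|$, and let $\omega$ be the modulus of continuity of $b$. For $\eta\le1$ and $\|x\|\le\rho$ put
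$$
x_n:=\Phi_{n\eta}(x),\qquad v_n:=(x_{n+1}-x_n)/\eta,\qquad \Delta_n:=R_n^\eta-x_n .
$$
If $n\eta\le T$, then $\|v_n\|\le\beta$ and $\|v_n-b(x_n)\|\le\omega(\beta\eta)$.

For $\|\Delta\|\le1$ and any $h\in\mathbb R^N$,
$$
1\wedge\|\Delta+h\|^2\le\|\Delta\|^2+2\langle\Delta,h\rangle+3\|h\|\,(1\wedge\|h\|). \tag{2.9}
$$
If $\|h\|\le1$, this follows by expanding the square. If $\|h\|>1$, the right-hand side is at least $\|h\|$.

Let $\tau$ be the first $n$ with $\|\Delta_n\|>\varepsilon$. For $n\eta\le T$ we have $R_n^\eta\in C$ on $\{\tau>n\}$. On this event, apply (2.9) with $\Delta=\Delta_n$ and $h=\eta(L_n-v_n)$. By (2.1), $\langle\Delta_n,b(R_n^\eta)-b(x_n)\rangle\le0$. Together with (1.1), this gives
$$
\mathrm E\big(1\wedge\|\Delta_{n+1}\|^2\mid\mathcal F_n\big)\le\|\Delta_n\|^2+\eta\,\theta(\eta),
$$
where
$$
\theta(\eta):=2\omega(\beta\eta)+3\sum_{i\in I}q(i)\big(A_C(i)+\beta\big)\big(1\wedge\eta(D(i)+\beta)\big).
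$$
By lemma 2.1 and dominated convergence, $\theta(\eta)\to0$. Since $\Delta_0=0$, summing up to time $\tau\wedge\lfloor T/\eta\rfloor$ yields $\varepsilon^2\,\mathrm P_x(\tau\le T/\eta)\le T\theta(\eta)$. This proves (2.8).

Next, $\limsup_{\eta\to0}\mathrm P(\|R_0^\eta\|\ge\rho)\le\mathrm P(\|R_0\|\ge\rho)$, which is small for large $\rho$. Also, the solutions in (2.8) move by at most $\beta\eta$ between consecutive multiples of $\eta$. Hence $R^\eta(t)-\Phi_t(R_0^\eta)\to0$ in probability, uniformly on bounded time intervals. By (2.6) and continuous mapping, $\Phi_\cdot(R_0^\eta)\to\Phi_\cdot(R_0)$ in distribution. These two facts give the first assertion.

Now assume (A1). The path $y(t):=\Pi\Phi_t(x)$ satisfies $\frac{d}{dt}\|y-\hat r\|^2=-2k(y)$. Its distance to $\hat r$ thus never increases, and by (2.2) it falls at rate at least $a_{\varepsilon/2}$ while it exceeds $\varepsilon/2$. Choose $\rho$ with $\mathrm P(\|R_0\|\ge\rho)<\delta$, and put $t_0:=(\rho+\|\hat r\|)/a_{\varepsilon/2}$. Then $\|y(t)-\hat r\|\le\varepsilon/2$ whenever $\|x\|\le\rho$ and $t\ge t_0$.

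By (2.8), for each integer $l\ge1$ there is $\bar\eta_l>0$ such that the inequality in (2.7), with $l$ in place of $T^\eta$, holds for all $\eta\le\bar\eta_l$. Choose these numbers strictly decreasing to zero. Set $\eta_*:=\bar\eta_1$, and $T^\eta:=l$ for $\eta\in(\bar\eta_{l+1},\bar\eta_l]$. □

## 2.5 Gain decreasing to zero

We return to (2.3) and allow the gains to be random.

**Proposition 2.3.** *Assume (A1) and (A2). Suppose that, for some $\alpha>0$, almost surely*
$$
\eta_n\to0,\qquad\sum_n\eta_n=\infty,\qquad\sum_n\eta_n^2\,m(R_n)\,\mathbf 1_{\{\|\Pi R_n-\hat r\|\le\alpha\}}<\infty . \tag{2.10}
$$
*Then $\Pi R_n\to\hat r$ almost surely, for every initial distribution. In particular, this holds if $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$ almost surely.*

*Proof.* We may assume $R_0\in U$. Put $\zeta_n:=\big(\eta_n^2m(R_n)-\eta_nk(R_n)\big)^+$. By (2.2), $\zeta_n=0$ whenever $\|R_n-\hat r\|>\alpha$ and $\eta_nM\le\alpha a_\alpha$. Thus (2.10) implies $\sum\zeta_n<\infty$ almost surely.

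For a positive integer $\lambda$ define
$$
W_n:=V_n-V_0+\sum_{l<n}\big(\eta_lk(R_l)-\zeta_l\big),\qquad
\sigma:=\inf\Big\{n\ \Big|\ V_0+\sum_{l\le n}\zeta_l>\lambda\Big\}.
$$
The process $\lambda+W_{n\wedge\sigma}$ starts at $\lambda$ and is non-negative. By (2.3) it is a supermartingale, so it converges almost surely (theorem A.2). Almost surely $\sigma=\infty$ for some $\lambda$, and hence $W_n$ has a finite limit.

It follows that $\sum\eta_nk(R_n)<\infty$ and that $V_n$ converges. If the limit of $V_n$ were positive, (2.2) would keep $k(R_n)$ bounded away from zero for large $n$. This contradicts $\sum\eta_n=\infty$. The last assertion holds because $m\le M$. □

# Chapter 3. Discussion of the hypotheses

We match our statements with Fischer's and then explain the summability condition in (2.10). Labels of the form (H·) refer to Fischer (2005).

## 3.1 Fischer's statements as special cases

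The assumptions of section 1.1 are those under which his chapter 2 operates. He treats $\mathrm E_{p_r}(c)$ as a finite vector throughout. It appears in (H4) of his proposition 2.3, whose proof requires integrable steps. In his proposition 2.4, its finiteness follows from (H2). His subspace $V_c$ is $U^\perp$, so our statements cover both $V_c=\{0\}$ and $V_c\ne\{0\}$.

*His proposition 2.3.* Hypothesis (H1) is (A1), and (H4) implies (A2) with $K=\kappa_2/\kappa$. Irreducibility on the full grid, assumed in (H2), means $\Lambda=\mathbb Z^N$. Our proposition 2.1 therefore gives his conclusion, without the covariance bound (H3) and without the restriction $\eta<2/\kappa_2$. It also covers his remark on bounded $c$, since (A2) is then automatic.

*His proposition 2.4.* This is our proposition 2.2. Once the means are finite, his two summability hypotheses are not needed.

*His section 2.5.* There he applies his theorem 2.6 under conditions like those of his proposition 2.3, which supply (A1) and (A2). Hypothesis (H5) of that theorem consists of the first two conditions in (2.10). Hypothesis (H6) says that the last sum in (2.10) has finite expectation. So our proposition 2.3 applies, and it needs no integrability of the initial ranking.

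## 3.2 The summability condition cannot be dropped

In the summary in his section 3.1, Fischer suggests that the gains need only satisfy (H5). For almost sure convergence this is false, which is why (2.10) keeps a weak form of (H6).

**Example.** Take one input with two outputs, having $c=0$ and $c=1$ and equal empirical probabilities. Then (A1) and (A2) hold, and $\hat r=0$. A step equals $+1$ with probability $1/(2+2e^r)$, which exceeds $1/11$ for $r\le3/2$.

For $l=1,2,\dots$ in turn, run $11^l$ blocks of $l$ steps, each step with gain $1/l$. These gains tend to zero and have infinite sum. A block of length $l$ that starts at $r\le1/2$ raises the ranking by $1$ with conditional probability at least $11^{-l}$. On the event $\{R_n\to0\}$, these conditional probabilities have infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many such rises then occur almost surely, which is incompatible with convergence. Hence $\mathrm P(R_n\to0)=0$.

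# Appendix A. Classical results used

The first two theorems are in Billingsley (1995: §8 and §35). The total variation form of the first follows from the pointwise form by Scheffé's lemma. The third is in Hartman (1964: ch. II).

**Theorem A.1 (Countable Markov chains).** *Let $P$ be a transition matrix on a countable set.*

*(i) If $\sum_nP^n(x,y)=\infty$ for some $x$, then $y$ is recurrent.*

*(ii) Suppose $P$ is irreducible and aperiodic. Then either $P^n(x,y)\to0$ for all $x,y$, or there is a unique stationary distribution and the chain converges to it in total variation from every initial distribution.*

**Theorem A.2 (Doob).** *A non-negative supermartingale converges almost surely to a finite limit.*

**Theorem A.3 (Peano).** *If $b\colon\mathbb R^N\to\mathbb R^N$ is continuous, then $\dot x=b(x)$ has a local solution for every initial value. Every solution extends to one that either exists for all $t\ge0$ or becomes unbounded in finite time.*
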